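# The Cost of Eliminating Move Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Başkent's restricted strategy logic (RSL) extends strategy logic (SL) by an operator that forbids a move. We show that removing this operator from a strategy specification of length $n$ over $n$ moves costs $n\cdot 2^{\Theta(\sqrt{\log n})}$ symbols in the worst case. The lower bound holds against arbitrary SL formulas. For formulas of length $n$ over $m$ moves with any number of strategy modalities, the worst-case cost is $\Theta(nm)$. Subformulas may not be shared.

## 1 Introduction

A *strategy specification*, in the sense of Ramanujam and Simon [20], tells a player what to do. It is assembled from rules of the form "if $\psi$, play $a$". A *move restriction* tells her what not to do. Başkent [2] added restrictions to strategy logic (SL) in order to describe players who lose a move, as when a button on a gamepad breaks. He proposed the resulting logic, RSL, as a succinct language for such revisions, and argued that it reduces to SL at polynomial cost. How efficient can this reduction be made?

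For example, suppose that the gamepad has $m$ buttons. We can express "do not press $a$" by listing the other $m-1$ buttons. Doing so for every restriction turns a specification of length $n$ into one of length about $nm$. This looks wasteful. One would hope to write the list once, or a logarithmic number of times, and to arrange the specification around it.

In this paper, we show that the list can be reused much more efficiently than in the naive translation, but not as efficiently as one would hope. For specifications of length $n$ over $n$ moves, the worst-case length of a translation is
$$n\cdot 2^{\Theta(\sqrt{\log n})}.$$
Thus the overhead is smaller than every power of $n$ and larger than every power of $\log n$. The lower bound is our main result. It allows the translation to be any SL formula, of any depth, with negations and modalities in its guards. The hard specifications are chosen at random. For formulas containing many specifications, on the other hand, the naive bound $nm$ turns out to be optimal.

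Section 2 recalls the two logics. Section 3 describes the hard specifications and states the bounds. Section 4 discusses earlier work and open questions. All proofs are in the Appendix.

## 2 Strategy logic

We use SL and RSL as presented in [2]. There are two players and a finite set $\Sigma$ of $m\ge2$ moves. A model is a tree with edges labeled by moves, with at most one edge of each label leaving a state. Each state belongs to a player and carries a valuation of the atoms. A move is *available* at $s$ if it labels an edge leaving $s$.

*Basic formulas* are built from atoms by $\neg$, $\wedge$ and $\langle a\rangle$. The specifications of player $i$ are
$$\sigma ::= [\psi\to a] \mid \sigma+\sigma \mid \sigma\cdot\sigma \mid \sigma!a,$$
where the *guard* $\psi$ is a basic formula over the countably many atoms of player $i$. Each specification *enables* a set $\sigma(s)$ of moves at a state $s$. If $s$ belongs to $i$ and satisfies $\psi$, then $[\psi\to a](s)$ is $\{a\}$ when $a$ is available and $\emptyset$ when it is not. In all other cases it is $\Sigma$. The operators $+$ and $\cdot$ are union and intersection, and $(\sigma!a)(s)=\sigma(s)\setminus\{a\}$.

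The formulas of RSL are
$$\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle a\rangle\varphi\mid(\sigma)_i:a\mid\sigma\rightsquigarrow_i\psi,$$
with $\psi$ basic. The formula $(\sigma)_i:a$ holds at $s$ if $a\in\sigma(s)$. To evaluate $\sigma\rightsquigarrow_i\psi$ at $s$, consider the states reachable from $s$ when $i$ makes only enabled moves. The formula holds if all of them satisfy $\psi$, and each of them that belongs to $i$ has an available enabled move. SL is the fragment without $!$.

Two formulas are *equivalent* if they hold at the same states of all models. *Length* is the number of symbols, with each atom and each move counted as one symbol. We write $\log$ for $\log_2$.

## 3 Eliminating restrictions

### 3.1 Basics

The reduction in [2] rests on the axiom
$$(\sigma!a)_i:c\ \leftrightarrow\ \mathbf{turn}_i\wedge\neg((\sigma)_i:a)\wedge(\sigma)_i:c.$$
As printed, this fails for $\sigma=[\bot\to a]$ and $c\ne a$, where the left side is true and the right side is false. We therefore work directly with the semantics.

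Let $y$ be a variable ranging over $\Sigma$. A *move formula* is built by binary $\wedge$ and $\vee$ from the constants $0,1$, basic formulas, and *tests* $y=a$ and $y\ne a$. It is *positive* if it has no test $y\neq a$. Its basic formulas may still contain negations. The size $|F|$ of a move formula is the number of tests plus the total length of the basic formulas. We write $[y\in A]$ for $\bigvee_{a\in A}(y=a)$ and $[y\notin A]$ for $\bigwedge_{a\in A}(y\ne a)$.

We say that $F$ *matches* $\sigma$ if, at every state $s$ of the player concerned, an available move $b$ lies in $\sigma(s)$ exactly when $F$ holds at $s$ with $y=b$.

**Proposition 1.** *Every specification of length $n$ is matched by a move formula of size $O(n)$. Every move formula $F$ over the atoms of a player matches a specification of length $O(|F|+1)$. In both directions, SL specifications correspond to positive formulas.*

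Suppose that the guards of $\sigma$ are propositional formulas in a finite tuple $x$ of atoms. Then the matching formula defines a Boolean function $f(x,y)$. Let $L(f)$ be the least number of occurrences of atoms and tests in a positive move formula without modalities that computes $f$.

A translation could try to use several strategy modalities, or guards that look ahead in the game. The next proposition shows that it must still pay $L(f)$. Fix distinct moves $a,a'$ and an atom $p$ of player 1 outside $x$, and put
$$\varphi_1=\langle a'\rangle(\sigma\rightsquigarrow_1p),\qquad \varphi_{r+1}=\varphi_1\vee\langle a\rangle\varphi_r .$$

**Proposition 2.** *Let $\sigma$ be a specification of player 1 with propositional guards and function $f$. Suppose that for every value of $x$ there is a move $b$ with $f(x,b)=1$. Then every SL formula equivalent to $\varphi_r$, even on finite models only, has length at least $rL(f)$.*

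### 3.2 A Case Study: Nested Centipedes

Let $k$ be a positive multiple of 4. Consider the formula
$$g(u_1,\dots,u_k,u_\infty)=u_1\vee(u_2\wedge(u_3\vee\cdots(u_k\wedge u_\infty)\cdots)).$$
It gives the value of a win–lose centipede game in which stopping at step $j$ has outcome $u_j$. We will nest this formula in itself, and let each move select a small part of it. Restrictions serve to switch off the other parts.

The *items* are $1<2<\dots<k<\infty$. Put $\Lambda=\sum_{d<k,\ d\text{ odd}}1/d$. There are two kinds of *pairs*:

- $\{i,j\}$ with $i,j$ finite and $i-j$ odd, of weight $\omega(i,j)=1/|i-j|$;
- $\{i,\infty\}$ with $i$ finite, of weight $\omega(i,\infty)=\Lambda$.

We put $\omega(i,j)=0$ if $\{i,j\}$ is not a pair. The *type* of a pair is $\vee$ if its smaller item is odd, and $\wedge$ otherwise.

Let $Z=2\sum_e\omega(e)$, so that $2k\Lambda\le Z\le4k\Lambda$. A *random marked pair* equals $(j,e)$, where $j\in e$, with probability $\bar\omega(e)=\omega(e)/Z$. The law $\kappa$ of the mark $j$ satisfies
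$$\frac1{4k}\le\kappa(j)\le\frac3{2k}\quad(j\text{ finite}),\qquad\kappa(\infty)\ge\frac14. \tag{1}$$

Fix a height $h\geq1$. A word of items is a *node* if its length is less than $h$, and an *address* if its length is $h$. We extend $\kappa$ to addresses as a product measure. Each address $w$ has a Boolean variable $z_w$.

A *plan* $T$ is obtained as follows. The empty word is active. Each active node $v$ receives a pair $e$, and its two children $vj$, $j\in e$, are active. Each active address $w$ receives a literal, $z_w$ or $\neg z_w$. Reading the type of each pair as a gate, we obtain a formula $f_T(z)$ with $2^h$ leaves. In a *random plan*, the pairs are drawn independently in proportion to their weights, and the signs are independent and uniform.

Suppose now that $\Sigma$ contains distinct moves $a_0,\dots,a_N$, and that $a_1,\dots,a_N$ have plans $T_1,\dots,T_N$. Define
$$f(x,a_0)=1,\qquad f(x,a_l)=f_{T_l}(z)\quad(1\le l\le N), \tag{2}$$
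where each $z_w$ stands for the disjunction of its own block of $\lceil2^hN\kappa(w)\rceil$ atoms of $x$. For any other move, $f$ is $0$.

**Proposition 3.** *If $N\ge(k+1)^h$, then $f$ is the function of an RSL specification of length $O(2^hN)$ with propositional guards. The implied constant is absolute.*

### 3.3 Translation, Communication, and Succinctness

We begin with the upper bound.

**Theorem 1.** *Every RSL specification of length $n$ has an SL counterpart of length $O(n\,4^{\sqrt{\log\min(n,m)}}+m)$ that enables the same available moves at the states of its player. Every RSL formula of length $n$ with $r$ occurrences of $\rightsquigarrow$ is equivalent to an SL formula of length $O(n\,4^{\sqrt{\log\min(n,m)}}+rm)$.*

For the lower bound, we use a cooperative game between Alice and Bob, which we call the *pointer game*. Independently at every node $v$, a mark $P_v$ is drawn from $\kappa$. Alice and Bob then independently receive pairs containing $P_v$, drawn in proportion to their weights. Alice's view $X_v$ consists of her pair, together with the mark if her pair has type $\vee$. Bob's view $Y_v$ consists of his pair, together with the mark if his pair has type $\wedge$. Following the marks from the root leads to an address $J$, which the players must find.

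A *protocol* is a finite rooted tree, of any degree, whose leaves carry *distinct* addresses. Each internal vertex belongs to one player, who chooses a child as a function of all of his or her views. The output is the address at the leaf reached.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, if $D\geq1$ and $\ln k\ge160\lceil\log(4D+2)\rceil$, then every protocol of depth at most $D$ outputs $J$ with probability at most $e^{-c_0h}$.*

A short positive formula for $f$ may be very deep. However, it mentions a typical move only a few times. We show that, as a result, it contains a shallow protocol for the pointer game.

**Theorem 3.** *There are absolute constants $C_1,c_1>0$ with the following property. If $h\ge1$, $k=2^{2400h}$ and $N\ge2^{C_1h^2}$, then the plans in (2) can be chosen so that $L(f)\ge2^{c_1h-6}\cdot2^hN$.*

This gives our main result, which matches Theorem 1 up to the constant in the exponent.

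**Theorem 4.** *There is $c>0$ such that, for every sufficiently large $m$, there is an RSL specification $\sigma$ of length at most $m$, over $m$ moves, for which every SL formula equivalent to $\sigma\rightsquigarrow_1p$ has length at least $m\,2^{c\sqrt{\log m}}$.*

Both terms in Theorem 1 are needed for arbitrarily long formulas.

**Corollary 1.** *For every sufficiently large $m$ and every $r\ge1$, there are RSL formulas over $m$ moves, with $r$ occurrences of $\rightsquigarrow$, of the following two kinds:*

1. *the length is $O(rm)$, and every SL equivalent has length at least $rm\,2^{c\sqrt{\log m}}$;*
2. *the length is $O(r)$, and every SL equivalent has length at least $r(m-1)$.*

*In particular, when $r$ is unrestricted, the worst-case cost for formulas of length at most $n$ is $\Theta(nm)$ for large $n$ and $m$.*

## 4 Related Work and Conclusion

The closest earlier work is Başkent's paper [2], which builds on Ramanujam and Simon [20]. It asserts that RSL is succinct, but proves no lower bound. We know of no earlier superlinear lower bound for this translation. Paul, Ramanujam and Simon [19] study other dynamic restrictions of choice. Recently, Galimullin, Grosinger and Mittelmann [11] have studied expressivity and model checking for granted and revoked actions in alternating-time logic.

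Başkent compares restrictions with public announcements. Announcements give exponential succinctness, by results of Lutz [18] and of French, van der Hoek, Iliev and Kooi [10]. Theorems 1 and 4 show that restrictions behave quite differently. The tests $y=a$ form a vector with exactly one true entry, so our problem is closer to the removal of negations on a slice, which is inexpensive for circuits [21].

Several of our tools are borrowed. The decomposition behind Theorem 1 follows the formula restructuring of Bshouty, Cleve and Eberly [6] and of Bonet and Buss [4]. Commentz-Walter [8] used alternating formulas such as $g$ for size–depth tradeoffs. Our walk through a formula is that of Karchmer and Wigderson [15], run on neighboring inputs as in Khrapchenko's method [16]. The choice of plans is an Occam argument [3].

In Theorem 2, the conditionally independent inputs come from information complexity [1], which was applied to read-once formulas in [14, 17]. We condition on success in the manner of Braverman, Rao, Weinstein and Yehudayoff [5], and use the sum identity of Csiszár and Körner [9]. Acyclic graphs with edges at all scales, which no coarse ranking orders well, appear in [7, 12]. Lemma 1 below is a variant of that idea.

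In conclusion, the saving that restrictions offer within one specification can be superpolylogarithmic, and is always subpolynomial apart from one list of the moves. We leave open the constant in the exponent, an explicit choice of the plans, and the tight bound for a single specification that is much longer than $m$.

## Appendix: Proofs

The letter $C$ denotes absolute constants, which may change from line to line.

### Proof of Proposition 1

Translate $[\psi\to a]$ as $\neg\psi\vee(y=a)$, the operators $+$ and $\cdot$ as $\vee$ and $\wedge$, and $!a$ as conjunction with $y\ne a$.

Conversely, first simplify $F$ so that it is a constant or contains no constants. Translate $y=a$ as $[\top\to a]$, and $y\ne a$ as $[\bot\to a]!a$. Translate a basic formula or constant $\psi$ as $[\neg\psi\to a]\cdot[\neg\psi\to a']$, where $a\neq a'$. Translate $\vee$ and $\wedge$ as $+$ and $\cdot$. ∎

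### Proof of Proposition 2

Let $\chi$ be an SL formula of length $\ell$ equivalent to $\varphi_r$ on finite models. Choose $b_0$ with $f(0,b_0)=1$. In the models below, terminal states belong to player 2 and all other states to player 1. Unless stated otherwise, $p$ is true and all other atoms are false.

A *corridor* is a path of $4\ell$ states, at each of which only $b_0$ is available. It is *closed* if its last move leads to a terminal state. A closed corridor is *spoiled* if we make $p$ false at its $2\ell$-th state.

We build a tree $W^+$. Its main line begins with a corridor. Then, for each $(x,b)$ with $f(x,b)=1$ in turn, it has a *test state* with valuation $x$, from which $b$ leads to the next corridor. The last corridor is closed. Every other move $b'$ at a test state leads to a closed corridor, which is spoiled exactly when $f(x,b')=0$. Obtain $W^-$ by also spoiling the last corridor of the main line. Then $\sigma\rightsquigarrow_1p$ holds at the root of $W^+$ and fails at the root of $W^-$.

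Let $\mathcal M_0$ be an $a$-path of $r$ states, each with an $a'$-edge to its own copy of $W^-$. For $1\le s\le r$, obtain $\mathcal M_s$ by changing the $s$-th copy to $W^+$. Then $\chi$ fails at the root of $\mathcal M_0$ and holds at the root of $\mathcal M_s$.

Moves are deterministic, so each occurrence of a subformula $\tau\rightsquigarrow_i\psi$ in $\chi$ is evaluated at no more than one state. This state has depth less than $\ell$ and is the same in all our models. The rest of $\chi$ sees fewer than $\ell$ steps from the root. Hence some such occurrence $o_s$ has different values in $\mathcal M_0$ and $\mathcal M_s$. It has $i=1$, since every $\rightsquigarrow_2$ formula fails because of the terminal states.

If $o_s$ holds at the start of a spoiled corridor, then it holds at the start of an unspoiled closed corridor. Indeed, it must traverse the whole spoiled corridor, and every state of the unspoiled one looks like some state of the spoiled one for $\ell-1$ steps. Also, basic subformulas of $\chi$ evaluated outside the closed corridors cannot see which corridors are spoiled.

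It follows that $o_s$ reaches the last corridor of copy $s$, fails on spoiled corridors, and is true in $\mathcal M_s$. It is therefore false in $\mathcal M_{s'}$ for $s'\ne s$. So $o_1,\dots,o_r$ are distinct, and they are disjoint because $\rightsquigarrow$ cannot be nested.

The specification $\tau$ of $o_s$ enables every move of the main line, and no move from a test state into a spoiled side corridor. The atoms outside $x$, and the subformulas $\langle b\rangle\psi'$ of the guards, each have the same value at all test states. Replace them by constants in the positive formula matching $\tau$. The result computes $f$, so $\tau$ has length at least $L(f)$. ∎

### Proof of Proposition 3

Let $A_v$ be the set of moves whose plan makes the word $v$ active. For an address $w$, split $A_w$ into $A_w^+$ and $A_w^-$ according to the sign, and put
$$F_w=(z_w\wedge[y\in A^+_w])\vee(\neg z_w\wedge[y\in A_w^-]).$$
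For a node $v$, let $B_v\subseteq A_v$ consist of the moves whose pair at $v$ has a finite and even larger item. Put $F_v=[y\in A_v]\wedge g(u_1,\dots,u_k,u_\infty)$, where
$$u_j=F_{vj}\ \ (j\text{ odd}),\qquad u_j=F_{vj}\vee[y\notin A_{vj}]\ \ (j\text{ even}),\qquad u_\infty=F_{v\infty}\vee[y\in B_v].$$
If $y\notin A_v$, then $F_v=0$. If $y\in A_v$ has the pair $\{i,j\}$ at $v$, then all the other inputs of $g$ are neutral. So $F_v$ combines $F_{vi}$ and $F_{vj}$ by the type of that pair.

By induction, $F_{\rm root}\vee(y=a_0)$ computes $f$. Since $\sum_v|A_v|<2^{h+1}N$, it has $O(2^hN)$ tests. Each block of atoms occurs twice, and the blocks have total size at most $2^hN+(k+1)^h$. Now apply Proposition 1. ∎

### Proof of Theorem 1

*Cutting.* Let $F$ have $t$ tests, and let $s\ge1$. We claim that $F$ is equivalent to an $\wedge,\vee$-combination of at most $8t/s+2$ formulas, each used once and each with at most $s$ tests, of total size at most $2|F|$.

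Repeatedly mark a lowest gate that has, below it, more than $s$ tests not yet below a marked gate. This marks at most $t/s$ gates. Closing the marked set under lowest common ancestors at most doubles it. Deleting the marked gates leaves at most $4t/s+1$ pieces. Each piece has at most $s$ tests and at most one input $u$ from a marked gate. Replace each piece $G(u)$ having such an input by $G(0)\vee(G(1)\wedge u)$. This proves the claim.

*Recursion.* Fix $q\ge2$, and let $A(F)$ be the set of moves in the tests of $F$. We show the following by induction on $d$. If $F$ has at most $q^d$ tests and $U\supseteq A(F)$, then some positive formula of size at most $\gamma_d|F|+|U|$ agrees with $F$ for $y\in U$. Here $\gamma_0=2$ and $\gamma_d=2\gamma_{d-1}+8q+3$.

Let $F^*$ be $F$ with all equalities set to $0$ and all disequalities set to $1$. It suffices to find a positive $G$ of size at most $(\gamma_d-1)|F|$ that agrees with $F$ for $y\in A(F)$, since we can then take
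$$([y\in A(F)]\wedge G)\vee([y\in U\setminus A(F)]\wedge F^*).$$
For $d=0$, replace the test, if there is one, by a constant. For $d>0$, cut with $s=q^{d-1}$, and apply the induction hypothesis to each part with $U=A(F)$. The total size is at most $2\gamma_{d-1}|F|+(8q+2)|F|$, as required.

*Assembly.* Put $s=\min(n,m)$, $d=\lceil\sqrt{\log s}\rceil$ and $q=2^d$. Then $q^d\ge s$ and $\gamma_d=O(q2^d)=O(4^{\sqrt{\log s}})$. Let $F$ be the formula matching the given specification; it has $t\le n$ tests. Cut $F$ with this $s$, and translate each part with $U=\Sigma$. The size is at most $2\gamma_d|F|+(8t/s+2)m=O(\gamma_dn+m)$. Proposition 1 now gives the first statement.

Use this translation in every subformula $\sigma\rightsquigarrow_i\psi$. A subformula $(\sigma)_i:c$ unfolds at linear cost: $+$ and $\cdot$ become $\vee$ and $\wedge$, while $(\sigma!a)_i:c$ becomes $\bot$ if $a=c$ and $(\sigma)_i:c$ otherwise. ∎

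### Proof of Theorem 2

Put $b=\lceil\log(4D+2)\rceil$. We have $\Lambda\ge\frac12\sum_{d\le k}1/d\ge\frac12\ln k\ge80b$. Call a finite item $j$ *regular* if $j>k/4000$, and *late* if $j>k/2$. For every finite $j$ we have $\sum_{i<j}\omega(i,j)\le\Lambda$. For regular $j$, we also have
$$\sum_{i<j}\omega(i,j)\ge\Lambda-1-\ln4000\ge\tfrac78\Lambda. \tag{3}$$
We need two lemmas.

**Lemma 1.** *Let $S_0\subseteq S\subseteq\{1,\dots,k\}$ and $\rho:S\to\{0,\dots,2^b-1\}$. Suppose that every $j\in S\setminus S_0$ satisfies*
$$\sum_{i\in S,\ i<j,\ \rho(i)<\rho(j)}\omega(i,j)\ge\tfrac34\Lambda.$$
*Then the number of late items in $S$ is at most 16 times the number of regular items in $S_0$.*

*Proof.* Call $s\geq0$ a *cut* if $\sum_{i\in S,\,i\le s}\omega(i,j)\le\Lambda/12$ for every finite $j>s$. For a cut $s$, put $S'=S\cap(s,k]$ and
$$B=\sum_{i<j\text{ in }S'}\omega(i,j)\,\mathrm{sgn}(\rho(j)-\rho(i))=\sum_{\substack{i,j\in S',\ j-i\text{ odd}\\ \rho(i)<\rho(j)}}\frac1{j-i}.$$
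In the first sum, each $j\notin S_0$ contributes at least $\frac23\Lambda-\frac13\Lambda$, and each $j\in S_0$ contributes at least $-\Lambda$. So $B\ge\frac13\Lambda|S'|-\frac43\Lambda|S'\cap S_0|$.

Hilbert's inequality [13] states that $|\sum_{i\ne j}u_iv_j/(j-i)|\le\pi\|u\|_2\|v\|_2$ for finite real sequences $u,v$. Hence, for disjoint sets $A,A'$ of integers, the sum of $1/(j-i)$ over $A\times A'$ is at most $\frac\pi2(|A|+|A'|)$.

Group the terms of the second sum by the longest common prefix of the $b$-bit expansions of $\rho(i)$ and $\rho(j)$, and by the parity of $i$. Each group is such a product $A\times A'$, and each item takes part in at most $b$ groups. Thus $B\le\frac\pi2b|S'|\le\frac16\Lambda|S'|$. We conclude that $|S'|\le8|S'\cap S_0|$.

If $|S|\ge k/200$, use the cut $s=0$. The irregular items contribute at most $k/500\le|S|/2$ to $8|S_0|$, and the lemma follows.

If $|S|<k/200$, the average of $\sum_{i\in S,\,i\le s}1/(s+1-i)$ over the integers $s\in(k/4,k/2]$ is at most $2\Lambda|S|/(k/4)<\Lambda/25$. So one of these integers is a cut, and the lemma follows again. ∎

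Now consider a finite forest of depth at most $2D$ whose internal vertices belong to Alice or Bob. For a finite measure $Q$ on its leaves, let $Q(u)$ be the mass below $u$, and let $Q(\cdot\mid u)$ be the induced probability law on the children of $u$. For two such measures, put
$$G_u(Q,Q')=\big(\sqrt{Q(u)}-\sqrt{Q'(u)}\big)^2,\qquad H(Q,Q')=\sum_{u\text{ leaf}}G_u(Q,Q'),$$
$$\delta_u(Q,Q')=\sum_{u'\text{ child of }u}\big(\sqrt{Q(u'\mid u)}-\sqrt{Q'(u'\mid u)}\big)^2.$$
We set $\delta_u=0$ if one of the two masses at $u$ vanishes. Expanding the squares gives
$$\sum_{u'\text{ child of }u}G_{u'}-G_u=\sqrt{Q(u)Q'(u)}\;\delta_u\ \ge0. \tag{4}$$
Hence $H$ bounds both the sum of $G_u$ over any antichain and the sum of $\sqrt{Q(u)Q'(u)}\,\delta_u$ over all internal vertices.

Say that Alice *owns* the pairs of type $\wedge$, and Bob those of type $\vee$. Suppose that we have a measure $Q_j$ for each item $j$, and a measure $Q_{j,e}$ for each pair $e$ and each $j\in e$. For $e=\{i,j\}$, define
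$$\begin{aligned}\mathrm{err}(e)={}&H(Q_{i,e},Q_i)+H(Q_{j,e},Q_j)+\sum_{u\text{ root}}G_u(Q_{i,e},Q_{j,e})\\&+\sum_u\min\big(Q_{i,e}(u),Q_{j,e}(u)\big)\,\delta_u(Q_{i,e},Q_{j,e}),\end{aligned}$$
where the last sum ranges over the vertices of the owner of $e$.

**Lemma 2.** *Let $p_j$ be the $Q_j$-mass of the leaves of $Q_\infty$-mass zero. Then*
$$\frac1k\sum_{j\text{ late}}p_j\le C\sum_e\bar\omega(e)\,\mathrm{err}(e).$$

*Proof.* A finite item $j$ is *alive* at $u$ if $Q_\infty>0$ and $Q_j/Q_\infty\in[\frac12,2]$ at $u$ and at all its ancestors. Otherwise it is *dead* at $u$. For an ancestor-closed set $U$ of vertices, let $\partial U$ be the set of topmost vertices outside $U$, and put
$$H_j(U)=\sum_{u\text{ root}}G_u(Q_j,Q_\infty)+\sum_{u\in U\text{ internal}}\sqrt{Q_j(u)Q_\infty(u)}\;\delta_u(Q_j,Q_\infty).$$
By (4), $H_j(U)\ge\sum_{u\in\partial U}G_u(Q_j,Q_\infty)$.

*Step 1: two items.* Let $i<j$ be finite items forming a pair, and let $U_{ij}$ be the set of vertices where both are alive. We claim that
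$$H_j(U_{ij})\le CE,\qquad\text{where } E=\mathrm{err}(\{i,j\})+\mathrm{err}(\{i,\infty\})+\mathrm{err}(\{j,\infty\}). \tag{5}$$
Let $U'$ consist of those $u\in U_{ij}$ such that $Q_{l,e}/Q_l\in[\frac12,2]$ at $u$ and at all its ancestors, for each of these three pairs $e$ and each $l\in e$.

At a vertex $u\in U_{ij}\cap\partial U'$, one of these six conditions fails, and then $Q_\infty(u)\le C\,G_u(Q_{l,e},Q_l)$. These vertices form an antichain, so their total $Q_\infty$-mass is at most $CE$. By (4), the subtree at such a vertex contributes at most $Q_j(u)+Q_\infty(u)\le3Q_\infty(u)$ to the second sum in $H_j(U_{ij})$. Hence $H_j(U_{ij})\le H_j(U')+CE$.

On $U'$, all nine measures are within a factor 4 of $Q_\infty$. Let $e=\{l,l'\}$ be one of the three pairs. The triangle inequality for $\sqrt{\delta_u}$, applied through $Q_{l,e}$ and $Q_{l',e}$, gives
$$\sum_uQ_\infty(u)\,\delta_u(Q_l,Q_{l'})\le C\,\mathrm{err}(e),$$
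where $u$ ranges over the vertices in $U'$ of the owner of $e$.

Taking $e=\{j,\infty\}$ bounds the contribution to $H_j(U')$ from the vertices of one player. Since $j-i$ is odd, the other player owns both $\{i,j\}$ and $\{i,\infty\}$. At that player's vertices, use $\delta_u(Q_j,Q_\infty)\le2\delta_u(Q_j,Q_i)+2\delta_u(Q_i,Q_\infty)$. Finally, the root term is at most $3\,\mathrm{err}(\{j,\infty\})$, again by the triangle inequality. This proves (5).

*Step 2: averaging.* Call $j$ *exposed* at $u$ if the sum of $\omega(i,j)$ over the items $i<j$ dead at $u$ is at least $\frac34\Lambda$. Let $U_j$ be the set of vertices where $j$ is alive and not exposed. It is ancestor-closed.

If $j$ is regular and $u\in U_j$, then by (3) the items $i<j$ alive at $u$ have total weight at least $\Lambda/8$. Therefore $H_j(U_j)\le\frac8\Lambda\sum_{i<j}\omega(i,j)H_j(U_{ij})$. Each finite item has weight at most $2\Lambda$ to other finite items and weight $\Lambda$ to $\infty$. So (5) and $Z\le4k\Lambda$ give
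$$\frac1k\sum_{j\text{ regular}}H_j(U_j)\le C\sum_e\bar\omega(e)\,\mathrm{err}(e). \tag{6}$$

*Step 3: exposed items.* Let $\partial^0U_j$ be the part of $\partial U_j$ where $j$ is dead. At its vertices $j$ is dead for the first time, so $Q_j(u)+Q_\infty(u)\le C\,G_u(Q_j,Q_\infty)$. Thus
$$Q_j(\partial^0U_j)+Q_\infty(\partial^0U_j)\le CH_j(U_j). \tag{7}$$
Every leaf of $Q_\infty$-mass zero lies at or below $\partial U_j$, and $Q_j\le2Q_\infty$ on $\partial U_j\setminus\partial^0U_j$. Hence
$$p_j\le CH_j(U_j)+2Q_\infty(\partial U_j). \tag{8}$$

Fix a path from a root to a leaf. Let $S$ be the set of finite items $j$ for which the path meets $\partial U_j$, say at depth $t_j$. Let $S_0$ be the set of those for which it meets $\partial^0U_j$. Put $\rho(j)=2t_j$ on $S_0$ and $\rho(j)=2t_j+1$ on $S\setminus S_0$.

An item $j\in S\setminus S_0$ is exposed at depth $t_j$. Every item $i$ that is dead there lies in $S$, and has either $t_i<t_j$, or $t_i=t_j$ and $i\in S_0$. In both cases $\rho(i)<\rho(j)$. So Lemma 1 applies. Integrating its conclusion against $Q_\infty$ gives
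$$\sum_{j\text{ late}}Q_\infty(\partial U_j)\le16\sum_{j\text{ regular}}Q_\infty(\partial^0U_j).$$
Together with (6), (7) and (8), this proves the lemma. ∎

We now prove the theorem. By inserting vertices with one child, we may assume that the players alternate and that all leaves have depth $2D$. Let $\Pi=(M_1,\dots,M_{2D})$ be the sequence of their choices.

Let $\mu$ be the law of $(P,X,Y)$. We may assume that the probability of success is positive, and we write it as $e^{-\lambda}$. Let $\nu$ be $\mu$ conditioned on success, so that $\mathrm{KL}(\nu\|\mu)=\lambda$. All mutual informations below are taken under $\nu$, with natural logarithms.

We use two observations. First, $P_v$ is a function of $(X_v,Y_v)$: if neither player sees the mark, then their pairs have different types, and the mark is their only common item. Second, under $\nu$ the transcript $\Pi$ is a function of $P$, because the leaves carry distinct addresses.

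*Distributing the divergence over the nodes.* When $B'$ is a function of $B$, write
$$\mathrm{KL}(A\mid B;B')=\mathbb E_\nu\,\mathrm{KL}\big(\nu(A\mid B)\,\|\,\mu(A\mid B')\big).$$
Refining $B$ does not decrease this quantity, and replacing $A$ by a function of $(A,B')$ does not increase it. Order the nodes arbitrarily. The chain rule gives
$$\sum_v\mathrm{KL}(X_v\mid X_{<v},Y,P;P_v)\le\lambda,\qquad\sum_v\mathrm{KL}(X_v\mid X_{<v},Y;Y_v)\le\lambda. \tag{9}$$
The same bounds hold with $X$ and $Y$ exchanged and the order reversed. Put $R_v=(X_{<v},Y_{>v})$ and
$$\alpha_{t,v}=I(M_t;X_v\mid Y_v,R_v,M_{<t}),\qquad\beta_{t,v}=I(M_t;Y_v\mid X_v,R_v,M_{<t}).$$
Let $\eta_v$ be the sum of $\beta_{t,v}$ over Alice's steps $t$ and of $\alpha_{t,v}$ over Bob's steps. We claim that $\sum_v\eta_v\le\lambda$.

Expanding $I(M_t;X_{\le v},Y_{\ge v}\mid M_{<t})$ in two ways gives
$$\alpha_{t,v}-\beta_{t,v}=I(M_t;X_{\le v},Y_{>v}\mid M_{<t})-I(M_t;X_{<v},Y_{\ge v}\mid M_{<t}).$$
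The sum over $v$ telescopes to $I(M_t;X\mid M_{<t})-I(M_t;Y\mid M_{<t})$. This equals $I(M_t;X\mid Y,M_{<t})$ at Alice's steps, and $-I(M_t;Y\mid X,M_{<t})$ at Bob's steps. Therefore
$$\sum_{t,v}(\alpha_{t,v}+\beta_{t,v})-2\sum_v\eta_v=I(\Pi;X\mid Y)+I(\Pi;Y\mid X). \tag{10}$$
On the other hand,
$$\sum_t\alpha_{t,v}=I(\Pi;X_v\mid X_{<v},Y_{\ge v})\le I(Y_{<v};X_v\mid X_{<v},Y_{\ge v})+I(\Pi;X_v\mid X_{<v},Y).$$
The first term on the right is at most $\mathrm{KL}(X_v\mid X_{<v},Y;Y_v)$. By (9), $\sum_{t,v}\alpha_{t,v}\le\lambda+I(\Pi;X\mid Y)$. The symmetric bound holds for $\beta$, and (10) now gives the claim.

Define
$$\begin{aligned}\varepsilon_v={}&\mathrm{KL}(X_v\mid R_v,\Pi,P_v;P_v)+\mathrm{KL}(Y_v\mid R_v,\Pi,P_v;P_v)\\&+\mathrm{KL}(P_v\mid R_v,X_v;X_v)+\mathrm{KL}(P_v\mid R_v,Y_v;Y_v)+\eta_v.\end{aligned}$$
By the two observations, (9) and its symmetric form, each of the first four terms sums over $v$ to at most $\lambda$. So $\sum_v\varepsilon_v\le5\lambda$.

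*Applying Lemma 2.* Fix $v$. Form a forest with one copy of the protocol tree for each value of $R_v$, and regard its vertices as events. For a pair $e$ owned by Alice and $j\in e$, put
$$Q_j(u)=\frac{\nu(u,\ P_v=j)}{\kappa(j)},\qquad Q_{j,e}(u)=\frac{\nu(u,\ P_v=j,\ X_v=e)}{\bar\omega(e)}.$$
For Bob's pairs use $Y_v$ in place of $X_v$; the formula for $Q_j$ applies to every item. We claim that
$$\sum_e\bar\omega(e)\,\mathrm{err}(e)\le2\varepsilon_v. \tag{11}$$
We use the inequality $\sum(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}(q\|q')$ for probability vectors. We treat Alice's pairs $e=\{i,j\}$; Bob's are symmetric.

- We have $\mu(X_v=e\mid P_v=l)=\bar\omega(e)/\kappa(l)$ for $l\in e$. Hence $\mathrm{KL}(X_v\mid R_v,\Pi,P_v;P_v)$ is at least $\sum_e\sum_{l\in e}\bar\omega(e)H(Q_{l,e},Q_l)$.
- Under $\mu$, given $X_v=e$, the mark is uniform on $e$. Put $\bar Q=(Q_{i,e}+Q_{j,e})/2$. A root $u$ and the value $e$ contribute at least $\bar\omega(e)\sum_{l\in e}G_u(Q_{l,e},\bar Q)\ge\frac12\bar\omega(e)G_u(Q_{i,e},Q_{j,e})$ to $\mathrm{KL}(P_v\mid R_v,X_v;X_v)$.
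- At Alice's steps, $\beta_{t,v}\ge I(M_t;P_v\mid X_v,R_v,M_{<t})$. Her vertex $u$ and the value $e$ contribute $\bar\omega(e)\sum_{l\in e}Q_{l,e}(u)\,\mathrm{KL}(Q_{l,e}(\cdot\mid u)\|\bar Q(\cdot\mid u))$ to this information. That is at least $\frac12\bar\omega(e)\min(Q_{i,e}(u),Q_{j,e}(u))\,\delta_u(Q_{i,e},Q_{j,e})$.

Adding these bounds proves (11).

Under $\nu$, reaching a leaf whose address begins with $vj$ implies $P_v=j$. For finite $j$, such a leaf therefore has $Q_\infty$-mass zero, and $\nu(J\text{ begins with }vj)\le\kappa(j)p_j$. By (1), Lemma 2 and (11),
$$\nu(J\text{ begins with }vj\text{ for some late }j)\le C\varepsilon_v.$$

Let $\Xi$ be the number of positions of $J$ that hold late items. Summing over $v$ gives $\mathbb E_\nu\Xi\le C\lambda$. Under $\mu$, the positions of $J$ are independent, and by (1) each is late with probability at least $1/8$. By Jensen's inequality,
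$$e^{-C\lambda}\le\mathbb E_\nu e^{-\Xi}\le e^\lambda\,\mathbb E_\mu e^{-\Xi}\le e^{\lambda-h/13}.$$
Thus $\lambda\ge h/(13(C+1))$. ∎

### Proof of Theorem 3

*Step 1: choosing the plans.* A *template* is a binary $\wedge,\vee$-formula over the literals $z_w,\neg z_w$ in which every vertex has one of three *modes*, ordered $0<\mathrm{id}<1$. A vertex of mode $\mathrm{id}$ is evaluated as usual. A vertex of mode 0 or 1 has that constant value. Raising modes never lowers the value of a vertex. A template *realizes* a plan $T$ if raising the modes of at most $2\cdot4^h$ vertices makes it compute $f_T$.

Counting shapes, gates, literals and modes, there are at most $(144(k+1)^h)^{(8k)^h}$ templates with at most $(8k)^h$ leaves. The logarithm of this number is $2^{O(h^2)}$.

Draw $N$ random plans independently. Suppose that a template realizes a random plan with probability less than $1/4$. By Hoeffding's inequality, it realizes at least half of the $N$ plans with probability at most $e^{-N/8}$. So, if $C_1$ is large enough, we can fix $T_1,\dots,T_N$ with the following property.

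> (∗) Every template with at most $(8k)^h$ leaves that realizes at least half of $T_1,\dots,T_N$ realizes a random plan with probability at least $1/4$.

*Step 2: from a formula to a template.* Write $L(f)=K\,2^hN$. We may assume that $K\le2^h$. Take an optimal positive formula, with negations pushed to the atoms. In the block of each address $w$, keep a least frequent atom, call it $z_w$, and set the others to 0. Let $K_w$ be the number of occurrences of $z_w$. The sizes of the blocks give
$$\sum_w\kappa(w)K_w\le K. \tag{12}$$
By (1), it follows that $\sum_wK_w\le K(4k)^h\le(8k)^h$.

The vertices of our template are the remaining literals and the gates both of whose inputs contain literals. Above each such vertex, up to the next one or to the output, lies a possibly empty chain of gates whose other inputs contain only tests and constants. Once the tests have values, this chain computes $0$, $\mathrm{id}$ or $1$, and it depends monotonically on those values. Give the vertex the mode obtained when all tests are false.

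Since the formula is positive, setting $y=a_l$ can only raise modes, and it raises at most one mode for each occurrence of the test $y=a_l$. At least half of $a_1,\dots,a_N$ occur at most $2K2^h\le2\cdot4^h$ times. By (∗), the template realizes a random plan with probability at least $1/4$. For each realized plan $T$, fix suitable raised modes $\theta_T$.

*Step 3: a walk through the template.* For $\beta\in\{0,1\}$, define an experiment $\mathcal E_\beta$. The empty word is active and has value $\beta$. At each active node $v$, draw a random marked pair $(j,e)$. The child $vj$ inherits the value of $v$. The other active child gets value 1 if $e$ has type $\wedge$, and value 0 otherwise. Then draw $z$ uniformly, and choose the signs so that every active literal has its assigned value. The outcome is $(J,T,z)$, where $J$ is the address reached by following the marks.

In both experiments, $T$ is a random plan, $J$ has law $\kappa$, and $f_T(z)=\beta$. Changing $\beta$ changes values only along the marked path. So if $(J,T,z)$ has law $\mathcal E_1$, then $(J,T,z^J)$ has law $\mathcal E_0$, where $z^J$ is $z$ with coordinate $J$ flipped.

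Let $T$ be realized, and evaluate the template at $z$ with modes $\theta_T$. *Alice's rule* for $(T,z)$ selects at each $\vee$-gate the first child of value 1. *Bob's rule* for $(T,z)$ selects at each $\wedge$-gate the first child of value 0. If there is no such child, the rule selects the first child.

For an outcome of $\mathcal E_1$ with $T$ realized, walk down from the root, using Alice's rule for $(T,z)$ and Bob's rule for $(T,z^J)$. Every vertex visited has value 1 at $z$ and value 0 at $z^J$, and hence has mode $\mathrm{id}$ in $\theta_T$. So the walk ends at an occurrence of $z_J$.

By (12) and Markov's inequality, with probability at least $1/8$ the plan is realized and $K_J\le8K$. For each $w$ with $1\le K_w\le8K$, *select* an occurrence $u_w$ of $z_w$ that maximizes
$$s_w=\Pr(T\text{ is realized and the walk ends at }u_w\mid J=w).$$
Put $s_w=0$ for the other addresses. Then
$$\mathbb E\,s_J\ge\frac1{64K}. \tag{13}$$

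*Step 4: Bob has few real choices.* The *default value* of a vertex at $z'$ is its value under the original modes. An $\wedge$-gate is *open* for $z'$ if both its children have default value 0. A leaf is *admissible* for $z'$ if all vertices on its path have default value 0, and at most $10\cdot4^h$ of them are open gates.

If the walk ends at a selected leaf $u_J$, then $u_J$ is admissible for $z^J$. Indeed, the vertices on the walk have value 0 at $z^J$ under $\theta_T$, so their default values are 0. At an open gate on the walk, the child not taken has default value 0 at $z^J$, but value 1 at $z$ under $\theta_T$. Its subtree must therefore contain a raised mode or an occurrence of $z_J$. These subtrees are disjoint, so there are at most $2\cdot4^h+8K\le10\cdot4^h$ of them.

For a selected leaf $u_w$, define two sets of inputs:

- $\mathcal A_w$ consists of all $(T,z)$ such that $T$ is realized and Alice's rule points towards $u_w$ at every $\vee$-gate above it.
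- $\mathcal B_w$ consists of all $(T',z')$ such that $T'$ is realized, Bob's rule points towards $u_w$ at every $\wedge$-gate above it, and $u_w$ is admissible for $z'$.

For the other addresses, let both sets be empty. We have shown that
$$\Pr_{\mathcal E_1}(\mathcal A_w\mid J=w)\ge s_w,\qquad\Pr_{\mathcal E_0}(\mathcal B_w\mid J=w)\ge s_w. \tag{14}$$

*Step 5: playing the pointer game.* Alice simulates $\mathcal E_1$ as follows. If an active node $v$ and all its ancestors have value 1, she uses her pair from the game, marked by $P_v$. Her view $X_v$ suffices for this, since both active children of an $\wedge$-node of value 1 get value 1 whatever the mark is. She draws all other marked pairs, and $z$, privately. In this way she obtains $(T,z)$. Bob simulates $\mathcal E_0$ in the same way, using $Y_v$ when $v$ and all its ancestors have value 0, and obtains $(T',z')$.

In both simulations, the marked path ends at the address $J$ of the game. So $(J,T,z)$ has law $\mathcal E_1$, and $(J,T',z')$ has law $\mathcal E_0$.

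Moreover, $(T,z)$ and $(T',z')$ are independent given $J$. To see this, note that the two players' pairs along the path are independent given $J$. Off the path, Alice uses the game only in subtrees entered through the other item of one of her $\wedge$-pairs on the path. Bob uses it only in subtrees entered through the other item of one of his $\vee$-pairs. A pair has only one type, so these subtrees are disjoint. Given $J$ and the pairs on the path, the two outcomes are thus independent, and the law of each depends only on $J$ and on that player's own pairs.

By (13) and (14),
$$\Pr\big((T,z)\in\mathcal A_J\text{ and }(T',z')\in\mathcal B_J\big)\ge\mathbb E\,s_J^2\ge(64K)^{-2}.$$
Fix all the private randomness, including $z'$, so that this bound still holds.

Keep only the paths of the template that lead to selected leaves admissible for $z'$, and label $u_w$ by $w$. Every $\wedge$-gate that retains both children is open. Suppress the vertices with one child, and then merge adjacent $\vee$-gates. The resulting tree has distinct leaf labels and depth at most $20\cdot4^h+1\le D$, where $D=2^{2h+5}$.

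Let Alice move at the $\vee$-vertices and Bob at the $\wedge$-vertices. Each follows his or her rule, and moves arbitrarily if the rule is undefined or leaves the tree. This protocol outputs $J$ whenever $(T,z)\in\mathcal A_J$ and $(T',z')\in\mathcal B_J$.

Finally, $\ln k\ge1600h\ge160(2h+8)=160\lceil\log(4D+2)\rceil$. So Theorem 2 gives $(64K)^{-2}\le e^{-c_0h}$. The theorem follows with $c_1=\min(1,c_0/2)$. ∎

### Proof of Theorem 4

Enlarge $C_1$ so that $2^{C_1h^2}\ge(k+1)^h$ for $k=2^{2400h}$ and all $h\geq1$. Let $C_2\ge1$ be the constant implied in Proposition 3. Put
$$h=\Big\lfloor\sqrt{\log m/(2C_1)}\Big\rfloor,\qquad N=\big\lfloor m/(C_22^h)\big\rfloor.$$
For large $m$, we have $m>N\ge\sqrt m\ge2^{C_1h^2}$. Take the plans from Theorem 3. By Proposition 3, their function $f$ has a specification $\sigma$ of length at most $m$, and by Theorem 3, $L(f)=\Omega(m\,2^{c_1h})$.

The move $a_0$ is always enabled, so Proposition 2 applies. If an SL formula $\chi$ is equivalent to $\sigma\rightsquigarrow_1p$, then $\langle a'\rangle\chi$ is equivalent to $\varphi_1$. Hence $\chi$ has length at least $L(f)-O(1)$. For a suitable $c>0$ and large $m$, this is at least $m\,2^{c\sqrt{\log m}}$. ∎

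### Proof of Corollary 1

For the first statement, apply Proposition 2 to $\varphi_r$ with the specification of Theorem 4.

For the second, apply it with $\sigma=[\bot\to a]!a$, whose function is $y\ne a$. A positive formula for this function is false at $y=a$, and hence false when all its tests are false. It must therefore contain the test $y=b$ for every $b\ne a$, which gives $L(f)\ge m-1$.

The second statement gives the lower bound $\Omega(nm)$. The upper bound $O(nm)$ follows from Theorem 1, since $r\le n$ and $4^{\sqrt{\log m}}=O(m)$. ∎
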